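\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{remark}[prop]{Remark}
\newenvironment{Proof}{\par\medskip\noindent{\em Proof.} }{\hfill$\square$\par\medbreak}
\allowdisplaybreaks

\title{Attainable stopping sets for selling at the ultimate maximum under regime switching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a geometric Brownian motion modulated by an observable finite Markov chain, and a seller who minimizes the expected ratio of the ultimate maximum to the selling price. The ratios $\mu/\sigma^2$ are confined to a given set $\Theta$, while the number of regimes, the volatilities and the switching rates are free. We list four constraints on the stopping set, each in force according to the position of $\Theta$ relative to $0$ and $1$, and we prove that there are no others. Precisely, any decisions to sell or hold that respect them, prescribed on disjoint compact sets before maturity and below the running maximum, are optimal in some model. We also construct a two-regime model with a non-monotone boundary for every pair of ratios of opposite signs.
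\end{abstract}

\section{Introduction}
Asset models whose coefficients follow a finite Markov chain go back to Hamilton~\cite{hamilton}. They have become a common setting for optimal stopping, see Buffington and Elliott~\cite{be} for American options and Guo and Zhang~\cite{gz} for selling rules.

Selling close to the ultimate maximum of a geometric Brownian motion was studied by Shiryaev, Xu and Zhou~\cite{sxz}, who singled out the index $\theta=\mu/\sigma^2$. Du Toit and Peskir~\cite{dp} minimized the expected ratio of the maximum over $[0,T]$ to the selling price. They found that one sells at once if $\theta\le0$ and holds until $T$ if $\theta\ge1$. In between, one sells when the ratio $x$ of the running maximum to the price reaches a nonincreasing boundary. A similar trichotomy for spectrally negative L\'evy models with an exponential horizon is due to Mijatovi\'c, Pistorius and Mata~\cite{mpm}.

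Liu and Privault~\cite{lp} extended the two trivial strategies to regime switching, and obtained nonincreasing boundaries when all drifts are nonnegative. They also state that the stopping set has the threshold form $\{x\ge b_D(t,j)\}$ for arbitrary drifts. Relying on a simulation in \cite{lp2}, they note that under drifts of both signs the boundaries may cross and may fail to be monotone. We know of no proof of these last two phenomena, and of no converse to the results of \cite{lp}.

Here we determine everything that the set of indices implies about the shape of the stopping set, as seen on compact subsets of $[0,T)\times(1,\infty)$. Fix a nonempty set $\Theta\subset\mathbb R$ and consider all models, with any finite number of regimes, whose indices lie in $\Theta$. Proposition~\ref{constraints} lists four constraints. Our main result, Proposition~\ref{main}, is the converse: decisions prescribed on disjoint compact sets are optimal in some irreducible model as soon as they respect these constraints. In this sense the attainable stopping sets are given by the first line that applies in the following table.
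\begin{center}
\begin{tabular}{l|l}
Indices & Attainable stopping sets in a regime\\ \hline
$\Theta\subset(-\infty,0]$ & the whole domain\\
$\Theta\subset[1,\infty)$ & $\{t=T\}$\\
$\Theta\subset[0,\infty)$ & $\{x\ge b(t)\}$, with any nonincreasing $b$\\
$\Theta\subset(-\infty,1]$ & $\{x\ge b(t)\}$, with any $b$\\
all other $\Theta$ & any set
\end{tabular}
\end{center}

In Proposition~\ref{curves} we translate this in terms of boundary functions. With the two indices $\pm\varepsilon$, $0<\varepsilon\le1$, any finite family of continuous curves above the level $1$ is a limit of optimal boundaries, uniformly away from maturity. For nonincreasing curves a single index in $(0,1)$ is enough, so that boundaries can cross any number of times. The last line of the table shows that the threshold form stated in \cite{lp} needs an assumption, cf.\ Remark~\ref{threshold}.

These constructions use many regimes and widely separated rates, and the regimes in which decisions are prescribed are short-lived. In Proposition~\ref{two} we show by a separate argument that two regimes suffice for a non-monotone boundary, for every pair of indices of opposite signs. Thus the sign condition of \cite{lp} cannot be relaxed by any amount, even with two regimes. In Proposition~\ref{thirty} we obtain arbitrarily many reversals of the decision with a bounded number of regimes. On the other hand, the example simulated in \cite{lp2} turns out to have monotone boundaries, cf.\ Remark~\ref{numerics}.

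Among related inverse problems, Kruse and Strack~\cite{ks} make a given barrier optimal by modifying the payoff, and Hobson and Klimmek~\cite{hk} recover a diffusion from perpetual stopping values. Unusual stopping sets for other payoffs appear in \cite{deangelis} and \cite{trap}. In our setting the payoff is fixed and only a time-homogeneous finite model can be chosen. We borrow two classical devices: the approximation of deterministic times by Erlang times \cite{asmussen,carr}, and averaging under fast switching \cite{yz}.

Section~\ref{s2} sets up the problem, and Section~\ref{s3} contains the classification. The lemmas on which it rests are proved in Section~\ref{s4}. Models with few regimes are treated in Section~\ref{s5}.

\section{Problem formulation}\label{s2}
Let $\beta$ be a Markov chain on a finite set ${\cal M}$ with generator $Q=(q_{i,j})$, independent of a standard Brownian motion $B$, and let
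\[
dY_r=\mu(\beta_r)Y_r\,dr+\sigma(\beta_r)Y_r\,dB_r,\qquad Y_0=1 .
\]
Stopping times refer to the filtration generated by $B$ and $\beta$, and $E_j$ is the expectation given $\beta_0=j$. A \emph{model} consists of ${\cal M}$, $Q$, $\mu:{\cal M}\to\mathbb R$ and $\sigma:{\cal M}\to(0,\infty)$. It is a \emph{$\Theta$-model} if all the indices $\theta(j):=\mu(j)/\sigma^2(j)$ belong to $\Theta$.

In the proofs we also use \emph{extended $\Theta$-models}, in which $\sigma(j)\ge0$ and $\mu(j)=\theta(j)\sigma^2(j)$ with $\theta(j)$ in the convex hull of $\Theta$. A regime with $\sigma(j)=0$ is called \emph{frozen}. The present section applies to extended models.

Write $\hat Y_s=\max_{0\le r\le s}Y_r$ and $X^x_r=(x\vee\hat Y_r)/Y_r$. For $s\ge0$ and $x\ge1$ let
\[
g(s,x,j)=E_j[x\vee\hat Y_s],\qquad
v(s,x,j)=\inf_{\tau\le s}E_j\bigg[\frac{x\vee\hat Y_s}{Y_\tau}\bigg],\qquad W=g-v .
\]
Here $s=T-t$ is the remaining time, and $x$ is the current ratio of the running maximum to the price. The functions $G$ and $V$ of \cite{lp} are $g$ and $v$ at $s=T-t$, and $W\ge0$ is the value of the right to wait. The stopping set and the boundary functions are
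\begin{align*}
D&=\{(t,x,j)\in[0,T]\times[1,\infty)\times{\cal M}\ :\ W(T-t,x,j)=0\},\\
b_D(t,j)&=\inf\{x\ge1\ :\ (t,x,j)\in D\}.
\end{align*}
We put $U=(0,T]\times(1,\infty)$. \emph{Convergence on $U$} always means uniform convergence on its compact subsets. Three standard facts will be used.
\begin{enumerate}
\item[(F1)] The moments of $\hat Y_s/\min_{r\le s}Y_r$ are bounded in terms of $s$, $\max|\mu|$ and $\max\sigma$ only. Hence $g$ and $v$ are continuous in $(s,x)$ by dominated convergence, and $0\le W\le g\le Cx$ for $s\le T$.

\item[(F2)] Given the path of $\beta$, the process $\log Y$ is a Brownian motion with bounded deterministic drift, run on the clock $\int_0^r\sigma^2(\beta_u)du$. So $\hat Y_s$ has no atom in $(1,\infty)$, and
\[
p(s,x,j):=P_j(\hat Y_s\le x)
\]
is continuous on $U$. If $\sigma(j)>0$, it is continuous on $(0,\infty)\times[1,\infty)$ and vanishes at $x=1$. The function $p$ is the derivative of the convex function $x\mapsto g(s,x,j)$. Therefore, if functions $g_n$ of this type converge on $U$ to a finite mixture of such functions, then their derivatives also converge on $U$, by comparison with difference quotients.

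\item[(F3)] By the strong Markov property, $E_j[(x\vee\hat Y_s)/Y_\tau]=E_j[g(s-\tau,X^x_\tau,\beta_\tau)]$. By (F1) and the general theory in \cite{ps}, Section~2.2, the time
$\tau_D=\inf\{r\ge0:W(s-r,X^x_r,\beta_r)=0\}$
is optimal, and $v(s-r,X^x_r,\beta_r)$ is a submartingale which is a martingale up to $\tau_D$. It remains a submartingale in any larger filtration in which $(Y,\beta)$ is Markov with the same transition function. Such an enlargement therefore leaves $v$ unchanged.
\end{enumerate}

The rate of gain from waiting is
\begin{equation}\label{h}
h(s,x,j):=\mu(j)g(s,x,j)-\sigma^2(j)\,x\,p(s,x,j).
\end{equation}
This is the function $-\mathbb LG$ of \cite{lp}, Lemma~4.3. We include a proof of the corresponding Dynkin formula that allows for frozen regimes.
\begin{lemma}\label{dynkin}
For every stopping time $\tau\le s$ we have
\[
g(s,x,j)-E_j[g(s-\tau,X^x_\tau,\beta_\tau)]=E_j\bigg[\int_0^\tau h(s-r,X^x_r,\beta_r)dr\bigg].
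\]
\end{lemma}
\begin{Proof}
With $N=x\vee\hat Y_s$, the left hand side is $E_j[N(1-1/Y_\tau)]$, and
\[
1-\frac1{Y_\tau}=\int_0^\tau\frac{\mu(\beta_r)-\sigma^2(\beta_r)}{Y_r}dr+\int_0^\tau\frac{\sigma(\beta_r)}{Y_r}dB_r .
\]
We condition on the path of $\beta$. On the clock of (F2), the maximum of $Y$ is a.s.\ attained at a single point. Approximating it by maxima over finite grids shows that $N$ has the square integrable Malliavin derivative
\[
{\cal D}_rN=\sigma(\beta_r)N\,{\bf 1}_{\{\hat Y_s>x\vee\hat Y_r\}} .
\]
The duality $E[N\int u_rdB_r]=E[\int u_r{\cal D}_rN\,dr]$ holds for square integrable adapted $u$, cf.\ \cite{nualart}, Section~1.3. It gives
\[
E_j\Big[N\Big(1-\frac1{Y_\tau}\Big)\Big]
=E_j\bigg[\int_0^\tau\frac N{Y_r}\Big(\mu(\beta_r)-\sigma^2(\beta_r){\bf 1}_{\{\hat Y_s\le x\vee\hat Y_r\}}\Big)dr\bigg].
\]
Now $N/Y_r=X^x_r\vee\max_{r\le u\le s}(Y_u/Y_r)$, and the indicator is that of the event $N/Y_r=X_r^x$. We conclude by the Markov property at time $r$.
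\end{Proof}
It follows that
\begin{equation}\label{sup}
W(s,x,j)=\sup_{\tau\le s}E_j\bigg[\int_0^\tau h(s-r,X^x_r,\beta_r)dr\bigg].
\end{equation}
Moreover, by (F3), every stopping time $\rho\le s$ satisfies
\begin{equation}\label{dpp}
W(s,x,j)\ge E_j\bigg[\int_0^\rho h(s-r,X^x_r,\beta_r)dr+W(s-\rho,X^x_\rho,\beta_\rho)\bigg],
\end{equation}
with equality if $\rho\le\tau_D$.

Next we isolate a regime $j$. Let $q_j=-q_{j,j}$, and let $\bar Y$, $\bar X^x$ be the processes $Y$, $X^x$ with the constant coefficients $\mu(j)$, $\sigma(j)$. The \emph{source} of regime $j$ is
\begin{equation}\label{f}
f(s,x,j):=h(s,x,j)+\sum_{i\ne j}q_{j,i}W(s,x,i).
\end{equation}
\begin{lemma}\label{jump}
Let $\bar\tau=\inf\{r\ge0:W(s-r,\bar X^x_r,j)=0\}$. For every stopping time $\tau\le s$ of $B$,
\begin{equation}\label{local}
W(s,x,j)\ge E\bigg[\int_0^\tau e^{-q_jr}f(s-r,\bar X^x_r,j)dr+e^{-q_j\tau}W(s-\tau,\bar X^x_\tau,j)\bigg],
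\end{equation}
with equality if $\tau\le\bar\tau$. In particular,
\begin{equation}\label{localsup}
W(s,x,j)=\sup_{\tau\le s}E\bigg[\int_0^\tau e^{-q_jr}f(s-r,\bar X^x_r,j)dr\bigg].
\end{equation}
\end{lemma}
\begin{Proof}
Let $\zeta$ be the first jump time of $\beta$. Apply \eqref{dpp} with $\rho=\tau\wedge\zeta$ and integrate out the pair $(\zeta,\beta_\zeta)$, which is independent of $B$. If $\tau\le\bar\tau$ then $\rho\le\tau_D$. Finally, the last term of \eqref{local} is nonnegative and vanishes for $\tau=\bar\tau$.
\end{Proof}

\section{Attainable stopping sets and boundary functions}\label{s3}
We begin with the constraints. Parts (a) and (b) below, and the monotonicity in time in (c), are Proposition~5.3 and Lemma~5.2 of \cite{lp}. Part (d) is the classical single crossing argument, cf.\ \cite{ks}, Proposition~7.
\begin{prop}\label{constraints}
Consider a model and a point $(t,x,j)\in[0,T)\times[1,\infty)\times{\cal M}$.
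\begin{enumerate}[(a)]
\item If $\theta\le0$ on ${\cal M}$, then $(t,x,j)\in D$.
\item If $\theta\ge1$ on ${\cal M}$, then $(t,x,j)\notin D$.
\item If $\theta\ge0$ on ${\cal M}$ and $(t,x,j)\in D$, then $[t,T]\times[x,\infty)\times\{j\}\subset D$.
\item If $\theta\le1$ on ${\cal M}$ and $(t,x,j)\in D$, then $\{t\}\times[x,\infty)\times\{j\}\subset D$.
\end{enumerate}
\end{prop}
\begin{Proof}
We use \eqref{sup}. In case (a) we have $h\le0$, so $W=0$. Next, \eqref{h} can be written as
\begin{equation}\label{h2}
h(s,x,j)=\sigma^2(j)\Big((\theta(j)-1)g(s,x,j)+E_j\big[\hat Y_s{\bf 1}_{\{\hat Y_s>x\}}\big]\Big).
\end{equation}
In case (b) this is positive for $s>0$, and so is $W$. In case (d) it is nonincreasing in $x$, and so is $W$, because $X^x_r$ is nondecreasing in $x$.

In case (c), \eqref{h} shows that $h$ is nondecreasing in $s$ and that $h/x$ is nonincreasing in $x$. The first property passes to $W$ by \eqref{sup}, and it remains to transfer the second one. Let $y>x\ge1$, let $\tau$ be the time $\tau_D$ for $(s,y,j)$, and let $\rho=\inf\{r:Y_r\ge x\}$. For $r\le\rho$ we have $X^y_r/y=X^x_r/x=1/Y_r$, hence
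\[
h(s-r,X^y_r,\beta_r)/y\le h(s-r,X^x_r,\beta_r)/x .
\]
We apply \eqref{dpp} at $\tau\wedge\rho$, with equality for $y$, and find
\begin{align*}
\frac{W(s,y,j)}y-\frac{W(s,x,j)}x
&\le\frac1yE_j\Big[{\bf 1}_{\{\rho<\tau\}}\big(W(s-\rho,y/x,\beta_\rho)-W(s-\rho,1,\beta_\rho)\big)\Big]\\
&\le\frac{y-x}{xy}E_j\big[{\bf 1}_{\{\rho<s\}}\,p(s-\rho,y/x,\beta_\rho)\big].
\end{align*}
The last step holds because $v$ is nondecreasing in $x$ and $g$ is convex with derivative $p$. By (F2) the last expectation tends to $0$ as $y\searrow x$. Thus the continuous function $x\mapsto W(s,x,j)/x$ has nonpositive upper right Dini derivative, and it is nonincreasing.
\end{Proof}

We turn to the converse, in which $S_j$ and $H_j$ are the sets where we wish to sell and to hold in regime $j$.
\begin{prop}\label{main}
Let $\Theta\subset\mathbb R$ be nonempty, $T>0$ and $d\ge1$. For $j=1,\ldots,d$, let $S_j$ and $H_j$ be disjoint compact subsets of $[0,T)\times(1,\infty)$. There exists an irreducible $\Theta$-model with $\{1,\ldots,d\}\subset{\cal M}$ and
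\[
S_j\times\{j\}\subset D,\qquad (H_j\times\{j\})\cap D=\emptyset,\qquad j=1,\ldots,d,
\]
if and only if the following conditions hold for every $j$.
\begin{enumerate}[(a)]
\item If $\Theta\subset(-\infty,0]$, then $H_j$ is empty.
\item If $\Theta\subset[1,\infty)$, then $S_j$ is empty.
\item If $\Theta\subset[0,\infty)$, there are no $(t,x)\in S_j$ and $(t',x')\in H_j$ with $t\le t'$ and $x\le x'$.
\item If $\Theta\subset(-\infty,1]$, there are no $(t,x)\in S_j$ and $(t,x')\in H_j$ with $x\le x'$.
\end{enumerate}
\end{prop}
The idea is that the decision in a short-lived regime is governed by the sign of its source \eqref{f}, which we can shape through the other regimes. We call a function $w$ \emph{representable} if
\begin{equation}\label{rep}
w(s,x)=\sum_{i\in{\cal M}}\pi_iW(s,x,i)
\end{equation}
for some extended $\Theta$-model and some $\pi_i\ge0$. We let ${\cal K}$ be the closure of the set of representable functions for convergence on $U$. Taking disjoint unions of models shows that ${\cal K}$ is a convex cone. The proof below uses the lemmas of Section~\ref{s4}, which do not depend on it.
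\begin{Proof}
Necessity is Proposition~\ref{constraints}, which also gives sufficiency when $\Theta\subset(-\infty,0]$ or $\Theta\subset[1,\infty)$. So we assume that $\Theta$ contains a positive number and a number $\theta_0<1$. We regard $S_j$ and $H_j$ as subsets of $U$ through $s=T-t$.

\smallskip\noindent
$(i)$ For each $j$ there is $w_j\in{\cal K}$ such that
\begin{equation}\label{sep}
w_j<x\ \text{ on }S_j,\qquad w_j>x\ \text{ on }H_j .
\end{equation}
If $\Theta$ contains a negative number and a number greater than $1$, this follows from Lemma~\ref{rich}$(ii)$. Otherwise, put $\Delta(s',s)=(s'-s)^+$ if $\Theta\subset[0,\infty)$, and $\Delta(s',s)=|s'-s|$ in the remaining case $\inf\Theta<0<\sup\Theta\le1$. For $L>0$ let
\[
w_j(s)=\max_{(s',x')\in H_j}\big(x'+L^{-1}-L\Delta(s',s)\big)^+,
\]
with $w_j=0$ if $H_j$ is empty. This function is continuous, and it is nondecreasing when $\Theta\subset[0,\infty)$. It belongs to ${\cal K}$ by Lemma~\ref{monotone} or Lemma~\ref{rich}$(i)$, and $w_j>x$ on $H_j$.

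If the inequality $w_j<x$ failed on $S_j$ for arbitrarily large $L$, compactness would give $(s,x)\in S_j$ and $(s',x')\in H_j$ with $\Delta(s',s)=0$ and $x\le x'$. This contradicts (c) or (d), so \eqref{sep} holds for large $L$.

\smallskip\noindent
$(ii)$ Since the inequalities \eqref{sep} are strict and the sets are compact, we may take $w_j$ representable. Write $(1-\theta_0)w_j$ in the form \eqref{rep}. We add to that model an absorbing frozen regime $\dagger$, for which $g=x$, $p=1$ and $W=0$. We also add a regime $j$ with $\sigma(j)=1$ and $\mu(j)=\theta_0$, which jumps to $i$ at rate $\pi_i$ and to $\dagger$ at rate $n$. By Lemma~\ref{probe}, its source $f_n$ satisfies
\begin{equation}\label{conv}
|f_n|\le Cx\ \text{ on }[0,T]\times[1,\infty),\qquad f_n\to(1-\theta_0)(w_j-x)\ \text{ on }U .
\end{equation}

For each $n$ we take the disjoint union of these $d$ extended models, and replace it by an irreducible $\Theta$-model using Lemma~\ref{genuine}. We choose the parameter of that lemma so small that, in regimes $1,\ldots,d$, the exit rates change by at most $1$ and the sources by at most $2x$, and by at most $1/n$ on $[T/n,T]\times[1+1/n,n+1]$. Then \eqref{conv} still holds and the exit rates still tend to infinity. By \eqref{sep} and Lemma~\ref{fast}, for large $n$ the function $W(\cdot,\cdot,j)$ vanishes on $S_j$ and is positive on $H_j$.
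\end{Proof}

\begin{prop}\label{curves}
Let $b_1,\ldots,b_d:[0,T]\to(1,\infty)$ be continuous and let $\varepsilon\in(0,T)$. Assume either that
\begin{enumerate}[i)]
\item $0\le\inf\Theta<1$, $\sup\Theta>0$, and every $b_j$ is nonincreasing, or that
\item $\inf\Theta<0<\sup\Theta\le1$.
\end{enumerate}
Then there is an irreducible $\Theta$-model in which $D=\{x\ge b_D(t,j)\}$ and
\[
b_j(t)<b_D(t,j)\le b_j(t)+\varepsilon,\qquad t\in[0,T-\varepsilon],\quad j=1,\ldots,d .
\]
\end{prop}
\begin{Proof}
Apply Proposition~\ref{main}, taking for $H_j$ and $S_j$ the graphs of $b_j$ and $b_j+\varepsilon$ over $[0,T-\varepsilon]$. The threshold form follows from Proposition~\ref{constraints}(c) or (d), since $D$ is closed.
\end{Proof}
In particular, the boundaries of two regimes can cross any number of times even when $\mu=\sigma^2/2$ in all regimes. The ordering assumption of \cite{be}, discussed in Remark~5.5 of \cite{lp}, can thus fail with positive drifts as well.
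\begin{remark}\label{threshold}\rm
Let $\Theta$ contain a negative number and a number greater than $1$. Taking for $S_1$ a finite set and for $H_1$ small circles around its points, we obtain stopping sets with any number of bounded components. Hence Proposition~3.2 of \cite{lp}, which asserts the threshold form for all real drifts, does not hold in that generality. Its proof passes from a bound on the right derivative of $V-G$ at a point of $D$ to the vanishing of $V-G$ on a right neighborhood, and this step is not valid. By Proposition~\ref{constraints}(c) the threshold form does hold for nonnegative drifts, which is the setting of Propositions~5.1 and~5.4 of \cite{lp}.
\end{remark}

\section{Approximation lemmas}\label{s4}
The first lemma shows that a short-lived regime reads off the sign of its source.
\begin{lemma}\label{fast}
Consider a sequence of extended models, each containing a regime $0$ with fixed coefficients $\mu_0$ and $\sigma_0>0$. Let $q_n$, $f_n$ and $W_n$ be the exit rate, the source and the function $W$ of that regime. Assume that $q_n\to\infty$, that $|f_n|\le Cx$ on $[0,T]\times[1,\infty)$, and that $f_n$ converges on $U$ to a continuous function $\varphi$. Then
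\begin{enumerate}[i)]
\item $q_nW_n\to\varphi^+$ on $U$;
\item on any compact subset of $U\cap\{\varphi<0\}$ we have $W_n=0$ for all large $n$.
\end{enumerate}
\end{lemma}
\begin{Proof}
Let $K\subset U$ be compact. For small $\eta>0$, the boxes $[s-\eta,s]\times[xe^{-\eta},xe^\eta]$ with $(s,x)\in K$ fill a compact set $K_\eta\subset U$. Let $\rho=\eta\wedge\inf\{r:|\log\bar Y_r|=\eta\}$. For $(s,x)\in K$ and $r\le\rho$ we have $\bar X^x_r=x/\bar Y_r$ and $(s-r,\bar X^x_r)\in K_\eta$.

\smallskip\noindent
$(i)$ By \eqref{localsup},
\[
\big|q_nW_n(s,x)-(1-e^{-q_ns})\varphi^+(s,x)\big|\le E\bigg[\int_0^sq_ne^{-q_nr}\big|f_n(s-r,\bar X^x_r)-\varphi(s,x)\big|dr\bigg].
\]
The times $r\le\rho$ contribute at most $\sup_{K_\eta}|f_n-\varphi|$ plus the largest oscillation of $\varphi$ on a box. The times $r>\rho$ contribute at most a constant times $E[e^{-q_n\rho}\sup_{r\le T}\bar X^1_r]$, which tends to $0$. We let $n\to\infty$ and then $\eta\to0$.

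\smallskip\noindent
$(ii)$ If $\varphi<0$ on $K$, we choose $\eta$ so that $f_n\le-\eta$ on $K_\eta$ for large $n$. By \eqref{localsup} we have $W_n\le C_1/q_n$ on $K_\eta$. The process
\[
R_r=r/\eta+(\log\bar Y_r)^2/\eta^2
\]
is nonnegative, with $R_0=0$ and $R_\rho\ge1$, and its drift is bounded by a constant $C_2$ on $[0,\rho]$. Let $\tau=\bar\tau\wedge\rho$. Since $W_n$ vanishes at time $\bar\tau$, It\^o's formula gives
\[
E\big[e^{-q_n\tau}W_n(s-\tau,\bar X^x_\tau)\big]\le\frac{C_1}{q_n}E\big[e^{-q_n\tau}R_\tau\big]\le\frac{C_1C_2}{q_n}E\bigg[\int_0^\tau e^{-q_nr}dr\bigg].
\]
The equality case of \eqref{local} now yields
\[
W_n(s,x)\le\Big(\frac{C_1C_2}{q_n}-\eta\Big)E\bigg[\int_0^\tau e^{-q_nr}dr\bigg],\qquad(s,x)\in K,
\]
which is nonpositive for large $n$.
\end{Proof}

\begin{lemma}\label{probe}
In an extended model, let $w$ be given by \eqref{rep}, and let $\nu$ be a probability on ${\cal M}$ carried by regimes in which $W$ vanishes identically. Add a regime $0$ with $\sigma(0)=1$, $\mu(0)=\theta$, and rates $q_{0,i}=n\nu_i+\pi_i$, $q_{i,0}=0$. Then the assumptions of Lemma~\ref{fast} hold as $n\to\infty$, with
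\[
\varphi(s,x)=w(s,x)+\sum_{i\in{\cal M}}\nu_i\big(\theta g(s,x,i)-xp(s,x,i)\big).
\]
\end{lemma}
\begin{Proof}
The functions $g$, $p$, $W$ of the old regimes are unchanged. Hence $f_n=w+\theta g_n-xp_n$, where $g_n$ and $p_n$ refer to regime $0$, and $|f_n|\le Cx$ by (F1). The holding time in regime $0$ tends to $0$, and the law of the next regime tends to $\nu$. So $Y$ can be coupled with the price process started from the regime law $\nu$ in such a way that their difference tends to $0$ in probability, uniformly on $[0,T]$. By (F1) we get $g_n\to\sum_i\nu_ig(\cdot,\cdot,i)$ uniformly, and (F2) gives the convergence of $p_n$ on $U$.
\end{Proof}

The next lemma removes frozen regimes and indices outside $\Theta$.
\begin{lemma}\label{genuine}
Consider an extended $\Theta$-model in which $\sigma(j)=1$ and $\theta(j)\in\Theta$ for $j=1,\ldots,d$. There are irreducible $\Theta$-models, indexed by $\varepsilon\in(0,1)$, with at most $2|{\cal M}|$ regimes, which contain regimes $1,\ldots,d$ with the same coefficients and have the following properties. For $j\le d$, as $\varepsilon\to0$ we have $q_j^\varepsilon\to q_j$ and $f^\varepsilon(\cdot,\cdot,j)\to f(\cdot,\cdot,j)$ on $U$. Moreover $|f^\varepsilon(s,x,j)-f(s,x,j)|\le2x$ on $[0,T]\times[1,\infty)$ for small $\varepsilon$.
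\end{lemma}
\begin{Proof}
For each $i\in{\cal M}$, choose a probability $\lambda_i$ on at most two points of $\Theta$ with mean $\theta(i)$, taking a point mass when $\theta(i)\in\Theta$. The new regimes are the pairs $(i,\vartheta)$ with $\lambda_i(\vartheta)>0$. They have volatility $\sigma_\varepsilon(i)=\sigma(i)\vee\varepsilon$ and drift $\vartheta\sigma^2_\varepsilon(i)$. The rate from $(i,\vartheta)$ to another pair $(i',\vartheta')$ is
\[
(q_{i,i'}+\varepsilon)\lambda_{i'}(\vartheta')\ \text{ if }i'\ne i,\qquad \lambda_i(\vartheta')/\varepsilon\ \text{ if }i'=i .
\]
All these rates are positive. Denote the new chain by $(\beta^\varepsilon_r,\vartheta_r)$.

We couple the two models as follows. They use the same Brownian motion, and $\beta^\varepsilon_0=\beta_0$. When $\beta^\varepsilon=\beta$, the two chains jump together at the rates $q_{i,i'}$, and $\beta^\varepsilon$ makes its additional jumps alone. At other times they move independently. They agree on $[0,T]$ with probability $1-O(\varepsilon)$.

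The label $\vartheta_r$ is redrawn at the jumps of $\beta^\varepsilon$ and at those of an independent Poisson process of rate $1/\varepsilon$. Hence $\chi_r=\vartheta_r-\theta(\beta^\varepsilon_r)$ satisfies $|E[\chi_r\chi_{r'}\mid\beta^\varepsilon]|\le Ce^{-|r-r'|/\varepsilon}$. It follows that $\int_0^u\chi_r\sigma_\varepsilon^2(\beta^\varepsilon_r)dr\to0$ in $L^2$ for each $u$. These integrals are uniformly Lipschitz in $u$, so their supremum over $[0,T]$ also tends to $0$. Therefore $\sup_{r\le T}|\log Y^\varepsilon_r-\log Y_r|\to0$ in probability, and (F1) gives
\[
E\bigg[\sup_{r,s\le T,\ x\ge1}\ \frac1x\bigg|\frac{x\vee\hat Y^\varepsilon_s}{Y^\varepsilon_r}-\frac{x\vee\hat Y_s}{Y_r}\bigg|\bigg]\longrightarrow0 .
\]

Both models are Markov in the joint filtration, so by (F3) their values can be computed over the same stopping times. Thus $(g^\varepsilon-g)/x$ and $(W^\varepsilon-W)/x$ tend to $0$ uniformly on $[0,T]\times[1,\infty)$, in every regime. We also have $|p^\varepsilon-p|\le1$, and $p^\varepsilon\to p$ on $U$ by (F2). The claims follow from \eqref{h} and \eqref{f}.
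\end{Proof}

\subsubsection*{Delayed bursts of volatility}
It remains to show that ${\cal K}$ is large. Given $\theta\ge0$ and $\alpha>0$, let $Z_u=e^{B_u+(\theta-1/2)u}$, and let $\xi$ be an independent exponential time of rate
\begin{equation}\label{kappa}
\kappa=(1+\alpha)(\theta+\alpha/2).
\end{equation}
Since $e^{-\kappa u}Z_u^{1+\alpha}$ is a martingale, the running maximum $\hat Z$ satisfies
\begin{equation}\label{pareto}
P(\hat Z_\xi>x)=x^{-1-\alpha},\qquad E[x\vee\hat Z_\xi]=x+x^{-\alpha}/\alpha,\qquad x\ge1 .
\end{equation}
For $u>0$ and $s\ge0$ we have
\[
\frac{x\vee\hat Z_{s\wedge\xi}}{Z_{u\wedge s\wedge\xi}}\le\frac{x\hat Z_u}{\min_{r\le u}Z_r}+{\bf 1}_{\{\xi>u\}}\max_{u\le r\le\xi}\frac{Z_r}{Z_u}.
\]
The last term has mean $e^{-\kappa u}(1+1/\alpha)$, and $\kappa\ge\theta$. Hence
\begin{equation}\label{cheap}
E\bigg[\frac{x\vee\hat Z_{s\wedge\xi}}{Z_{u\wedge s\wedge\xi}}\bigg]\le C_ux+\frac{e^{-\theta u}}\alpha,
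\end{equation}
where $C_u$ depends on $u$ and $\theta$, but not on $\alpha$ or $s$.

Let $F$ be a \emph{phase-type} distribution function, i.e.\ that of the a.s.\ finite absorption time $\zeta$ of a Markov chain with $\ell$ transient states, started in one of them. A \emph{block} with parameters $(F,\theta,\alpha,k)$ is the following extended model with $\ell+2$ regimes. The chain first moves among $\ell$ frozen regimes until time $\zeta$. It then enters a regime with $\sigma^2=k$ and $\mu=\theta k$, which it leaves at rate $\kappa k$ for an absorbing frozen regime.

Started from the initial regime of the block, $(Y_r)_{r\ge0}$ has the law of $(Z_{(k(r-\zeta)^+)\wedge\xi})_{r\ge0}$, where $\zeta$, $\xi$ and $Z$ are independent. By \eqref{pareto}, monotone convergence and Dini's theorem, in that regime we have
\begin{equation}\label{block}
g(s,x)\to x+F(s)x^{-\alpha}/\alpha,\qquad xp(s,x)\to x-F(s)x^{-\alpha}\qquad\text{on }U,
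\end{equation}
as $k\to\infty$.

Let ${\cal I}$ be the set of continuous, nonnegative, nondecreasing functions on $[0,T]$. Every $A\in{\cal I}$ is a limit on $U$ of nonnegative combinations of phase-type distribution functions. Indeed, extend $A$ by a constant after $T$, and let $N$ be a standard Poisson process. The finite sum
\[
E\big[A(N_{ns}/n)\big]=A(0)+\sum_{l\ge1}\Big(A\Big(\frac ln\Big)-A\Big(\frac{l-1}n\Big)\Big)P(N_{ns}\ge l)
\]
converges to $A(s)$ uniformly on $[0,T]$. Each $s\mapsto P(N_{ns}\ge l)$ is an Erlang distribution function, and the constant $1$ is the limit on $U$ of $1-e^{-ns}$.
\begin{lemma}\label{monotone}
If $\Theta$ contains a positive number, then ${\cal I}\subset{\cal K}$.
\end{lemma}
\begin{Proof}
It suffices to show that every phase-type $F$ lies in ${\cal K}$. Take a block with $\theta\in\Theta$, $\theta>0$, and sell at time $s\wedge(\zeta+u/k)$. Conditioning on $\zeta$ and using \eqref{cheap}, we get
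\[
0\le\alpha v(s,x)\le\alpha C_ux+e^{-\theta u}
\]
in the initial regime. By \eqref{block}, $\alpha W=\alpha g-\alpha v$ becomes arbitrarily close to $F$ on compact subsets of $U$ when we let $k\to\infty$, then $\alpha\to0$, then $u\to\infty$.
\end{Proof}
A block of index $0$ raises the expected maximum but offers no gain from waiting. Under a negative drift it can therefore make waiting more costly, which allows us to subtract.
\begin{lemma}\label{operation}
Assume that $0$ and $\theta$ lie in the convex hull of $\Theta$, and let $w\in{\cal K}$. Let $F_l$ be finitely many phase-type distribution functions, and let $\alpha_l>0$ and $\nu_l\ge0$ with $\sum_l\nu_l\le1$. Then
\[
\bigg(w+(\theta-1)x+\sum_l\nu_l\Big(1+\frac\theta{\alpha_l}\Big)F_l(s)x^{-\alpha_l}\bigg)^+\in{\cal K}.
\]
\end{lemma}
\begin{Proof}
As ${\cal K}$ is closed, we may assume that $w$ is representable. We add to its model the blocks $(F_l,0,\alpha_l,k)$ and an absorbing frozen regime $\dagger$. In all the added regimes $h\le0$, hence $W=0$ by \eqref{sup}. Let $\nu$ give mass $\nu_l$ to the initial regime of block $l$, and the remaining mass to $\dagger$. By Lemma~\ref{probe} and Lemma~\ref{fast}$(i)$,
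\[
\Big(w+\sum_i\nu_i\big(\theta g(\cdot,\cdot,i)-xp(\cdot,\cdot,i)\big)\Big)^+\in{\cal K}.
\]
We let $k\to\infty$ and use \eqref{block}.
\end{Proof}
\begin{lemma}\label{rich}
Assume that $\Theta$ contains a negative number $-a$.
\begin{enumerate}[i)]
\item If $\sup\Theta>0$, then ${\cal K}$ contains every continuous nonnegative function of $s\in[0,T]$.
\item If $\sup\Theta>1$, then ${\cal K}$ contains every continuous nonnegative function on $U$.
\end{enumerate}
\end{lemma}
\begin{Proof}
$(i)$ Let $w\in{\cal K}$, and let $A=\sum_lc_lF_l$ be a nonnegative combination of phase-type distribution functions. Fix $L>0$. For small $\alpha$ we apply Lemma~\ref{operation} to $Lw$, with $\theta=-a$, $\alpha_l=\alpha$ and $\nu_l=L\alpha c_l/a$. Letting $\alpha\to0$ gives $(Lw-(1+a)x-LA)^+\in{\cal K}$. Dividing by $L$ and letting $L\to\infty$, we obtain
\begin{equation}\label{subtract}
(w-A)^+\in{\cal K}.
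\end{equation}
By closure this holds for all $A\in{\cal I}$, and by Lemma~\ref{monotone} we may take any $w\in{\cal I}$. Every polynomial is a difference of two elements of ${\cal I}$, so the Weierstrass theorem concludes.

\smallskip\noindent
$(ii)$ Lemma~\ref{operation} with $w=0$, $\theta>1$ and no blocks shows that $x\in{\cal K}$. With $w=0$ and $\theta=1$, it shows that $F(s)x^{-\alpha}\in{\cal K}$ for all phase-type $F$ and all $\alpha>0$. Now consider a finite sum
\[
\psi(s,x)=\sum_lc_lF_l(s)x^{-\alpha_l},\qquad c_l\in\mathbb R,\quad 0<\alpha_l<a,
\]
and let $\psi_0\in{\cal K}$ be the sum of its terms with $c_l>0$. For small $\varepsilon>0$ we apply Lemma~\ref{operation} with
\[
\theta=-a,\qquad w=(1+a)x+\varepsilon\psi_0,\qquad \nu_l=\frac{\varepsilon\max(-c_l,0)}{a/\alpha_l-1},
\]
and we get $\varepsilon\psi^+\in{\cal K}$.

The closure of the linear space of such sums $\psi$ contains $s^nx^{-\alpha}$ for $n\ge0$ and $0<\alpha<a$. Differentiating in $\alpha$, we see that it contains all the functions $s^n(\log x)^{n'}x^{-a/2}$. By the Weierstrass theorem it contains every continuous function on $U$.
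\end{Proof}

\section{Non-monotone boundaries with few regimes}\label{s5}
By Proposition~\ref{constraints}, the boundaries are nonincreasing unless two indices have opposite signs. We now show that any two such indices are enough, with no auxiliary regime.
\begin{prop}\label{two}
Let $\theta_1<0<\theta_2$ and $T>0$. There is an irreducible model on ${\cal M}=\{1,2\}$, with $\theta(1)=\theta_1$ and $\theta(2)=\theta_2$, and a time $t_0\in(0,T)$ such that
\[
b_D(0,1)=b_D(T,1)=1<b_D(t_0,1).
\]
\end{prop}
\begin{Proof}
Given $\alpha>0$, let $Z$, $\xi$ and $\kappa$ be as in \eqref{kappa} with $\theta=\theta_2$, and put
\[
c:=E[Z_\xi]=\frac\kappa{\kappa-\theta_2}>1 .
\]
For $\delta>0$ we consider the model
\[
\mu(1)=-c\delta,\quad\sigma^2(1)=\frac{c\delta}{|\theta_1|},\quad\mu(2)=\theta_2,\quad\sigma(2)=1,\qquad
Q=\begin{bmatrix}-\delta&\delta\\ \kappa&-\kappa\end{bmatrix}.
\]
We will choose $\alpha$, $\delta$ and $0<s_0<s_1$ so that $W(s_0,1,1)>0$ and $W(s_1,1,1)=0$. Multiplying $\mu$, $\sigma^2$ and $Q$ by $s_1/T$ then gives the claim with $t_0=T(1-s_0/s_1)$, since $D$ is closed and contains $\{t=T\}$.

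\smallskip\noindent
$(i)$ Waiting is strictly better at some horizon. As $\alpha\to0$,
\[
\alpha c=\frac{(1+\alpha)(2\theta_2+\alpha)}{2\theta_2+1+\alpha}\longrightarrow\frac{2\theta_2}{2\theta_2+1}<1 .
\]
We can therefore fix a large $u$, and then a small $\alpha<|\theta_1|$, such that
\[
(1-e^{-\theta_2u})/\alpha-C_u>c .
\]
By \eqref{pareto} we can fix $s_0>u$ with $E[\hat Z_{s_0\wedge\xi}]\ge1/\alpha$. As $\delta\to0$, the price on $[0,s_0]$ converges to $Z_{\cdot\wedge\xi}$ if $\beta_0=2$, and to the constant $1$ if $\beta_0=1$. By (F1) we get $g(s_0,1,1)\to1$. Selling at time $u$ and using \eqref{cheap}, we also get
\[
\liminf_{\delta\to0}W(s_0,1,2)\ge E\big[\hat Z_{s_0\wedge\xi}(1-1/Z_{u\wedge\xi})\big]>c .
\]
So we may fix $\delta$ such that
\[
f(s_0,1,1)=\delta\big(W(s_0,1,2)-c\,g(s_0,1,1)\big)>0 .
\]
By (F2) the source stays positive in a neighborhood of $(s_0,1)$. Using the exit time from this neighborhood in \eqref{localsup} gives $W(s_0,1,1)>0$.

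\smallskip\noindent
$(ii)$ The infinite horizon. Let $m_j(s)=E_j[\hat Y_s]-1$, let $\zeta$ be the first jump time of $\beta$, and let $Y'_r=Y_{\zeta+r}/Y_\zeta$. Then $\hat Y_s\le\hat Y_\zeta+Y_\zeta(\hat Y'_s-1)$. We have $E_1[Y_\zeta]=1/(1+c)$, $E_2[Y_\zeta]=c$ and $E_2[\hat Y_\zeta]=1+1/\alpha$. The all-time maximum of a geometric Brownian motion of index $\theta_1$ has tail $y^{2\theta_1-1}$, so $E_1[\hat Y_\zeta]\le1+1/(2|\theta_1|)$. As $\alpha<|\theta_1|$, we find
\[
m_1(s)\le\frac1{2\alpha}+\frac{m_2(s)}{1+c},\qquad m_2(s)\le\frac1\alpha+c\,m_1(s).
\]
Since $c/(1+c)<1$, the limits $m_j=m_j(\infty)$ are finite. Since $m_2\ge1/\alpha$ and $c>1$, the first inequality gives $m_1\le m_2$.

Next we check that for some $\eta_1>0$,
\begin{equation}\label{small}
P_1(\hat Y_\infty\le y)\ge\eta_1\min(\log y,1)\ge\eta_1(1-1/y),\qquad y\ge1 .
\end{equation}
Let $L=2(1+m_1)$, so that $P_1(\hat Y_\infty\le L)\ge1/2$. The Markov property at time $1$ gives
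\[
P_1(\hat Y_\infty\le y)\ge\tfrac12e^{-\delta}P\big(\max_{r\le1}\bar Y_r\le y,\ \bar Y_1\le1/L\big),
\]
where $\bar Y$ has the coefficients of regime $1$. The joint density of the maximum and the endpoint of $\log\bar Y$ on $[0,1]$ is bounded below on $[0,1]\times[-1-\log L,-\log L]$, and \eqref{small} follows.

Let $g_\infty(x,j)=E_j[x\vee\hat Y_\infty]$ and $\psi(x)=x-1-\log x$. Integrating \eqref{small} for $j=1$, and using $m_1\le m_2$ for $j=2$, we obtain
\begin{equation}\label{growth}
g_\infty(x,j)-g_\infty(1,1)\ge\eta_1\psi(x){\bf 1}_{\{j=1\}} .
\end{equation}

\smallskip\noindent
$(iii)$ The cost of waiting is at least linear in time. Let $X=X^1$ and let $\tau$ be a bounded stopping time. We apply It\^o's formula to $\psi(X_r){\bf 1}_{\{\beta_r=1\}}$. The reflection of $X$ at $1$ does not contribute, because $\psi'(1)=0$. The drift is $\kappa\psi(x)\ge0$ in regime $2$. In regime $1$ it is
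\[
(\sigma^2(1)+c\delta)(x-1)+\tfrac12\sigma^2(1)-\delta\psi(x)\ge\tfrac12\sigma^2(1),
\]
as $c>1$ and $\psi(x)\le x-1$. In addition,
\[
0\le P_1(\beta_\tau=2)=(\delta+\kappa)E_1\bigg[\int_0^\tau{\bf 1}_{\{\beta_r=1\}}dr\bigg]-\kappa E_1[\tau].
\]
Together with \eqref{growth}, this gives
\begin{equation}\label{linear}
E_1[g_\infty(X_\tau,\beta_\tau)]-g_\infty(1,1)\ge\eta_2E_1[\tau],\qquad\eta_2:=\frac{\eta_1\sigma^2(1)\kappa}{2(\delta+\kappa)}>0 .
\end{equation}

\smallskip\noindent
$(iv)$ Selling at once is optimal at long horizons. Let $h_\infty$ be the limit of $h(s,\cdot,\cdot)$ as $s\to\infty$. Letting $s\to\infty$ in Lemma~\ref{dynkin}, by dominated convergence, turns \eqref{linear} into
\[
E_1\bigg[\int_0^\tau h_\infty(X_r,\beta_r)dr\bigg]\le-\eta_2E_1[\tau].
\]
Put $\omega(s)=c\delta\,(m_1-m_1(s))$, which decreases to $0$. The function $g$ increases with $s$, the function $p$ decreases with $s$, and $g_\infty(x,1)-g(s,x,1)\le m_1-m_1(s)$. Hence $h(s,x,j)\le h_\infty(x,j)+\omega(s)$ in both regimes. As $r\mapsto\omega(s-r)$ is nondecreasing, its average over $[0,\tau]$ is at most its average over $[0,s]$. So for every $\tau\le s$,
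\[
E_1\bigg[\int_0^\tau h(s-r,X_r,\beta_r)dr\bigg]\le\bigg(\frac1s\int_0^s\omega(r)dr-\eta_2\bigg)E_1[\tau].
\]
The factor in parentheses is negative for all large $s$, and then $W(s,1,1)=0$ by \eqref{sup}.
\end{Proof}

The number of reversals cannot be bounded in terms of the number of regimes either. We have not tried to optimize the constant in the next statement.
\begin{prop}\label{thirty}
Let $\Theta$ contain a negative and a positive number, and let $T>0$. For every $n\ge1$ there are an irreducible $\Theta$-model with at most $30$ regimes and times $0\le t_1<\cdots<t_{2n}<T$ such that $(t_l,2,1)\in D$ if and only if $l$ is even.
\end{prop}
\begin{Proof}
Consider a chain that runs through a cycle of three states at unit rate, and is absorbed with probability $7/8$ at the end of each cycle. Its absorption time has Laplace transform $7/(8(1+z)^3-1)$, with simple poles at $-1/2$ and $(-5\pm i\sqrt3)/4$. Its distribution function is therefore
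\[
F_1(s)=1-a_1e^{-s/2}-a_2e^{-5s/4}\cos(\sqrt3s/4+a_3),\qquad a_1>0,\quad a_2\ne0 .
\]
Let $F_2(s)=1-e^{-s/2}$. The positive function
\[
w(s)=1+a_1+F_1(Ls)-a_1F_2(Ls)=2-a_2e^{-5Ls/4}\cos(\sqrt3Ls/4+a_3)
\]
crosses the level $2$ on $(0,T)$ as often as we wish when $L$ is large. So we can choose the times $t_l$ in such a way that $w(T-t_l)<2$ for even $l$ and $w(T-t_l)>2$ for odd $l$. This is \eqref{sep} for the corresponding finite sets $S_1$ and $H_1$.

We now count regimes, noting that none of the limits involved changes their number. In Lemma~\ref{monotone}, the constant $1+a_1$ requires a block of $3$ regimes, and $F_1(L\,\cdot)$ requires a block of $5$. Subtracting $a_1F_2(L\,\cdot)$ by \eqref{subtract} requires a block of $3$ regimes, together with $\dagger$ and $0$. Thus $w$ is a limit of functions that are representable with $13$ regimes. Part $(ii)$ of the proof of Proposition~\ref{main} adds $2$ regimes, and Lemma~\ref{genuine} at most doubles the total.
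\end{Proof}

\begin{remark}\label{numerics}\rm
The non-monotone boundary in Figure~4 of \cite{lp2} is computed for $T=0.5$ and
\[
\mu(1)=0.2,\quad\mu(2)=-0.2,\quad\sigma(1)=0.5,\quad\sigma(2)=0.3,\quad q_{1,2}=2.5,\quad q_{2,1}=2 .
\]
For these values both boundaries are in fact nonincreasing. The drift of $\log Y$ is at most $0.075$, and its quadratic variation on $[0,T]$ is at most $1/8$. Hence
\[
g(T,1,1)\le e^{0.0375}E\big[e^{|B_{1/8}|}\big]=2e^{0.1}\Phi(1/\sqrt8)<1.5,
\]
where $\Phi$ is the standard normal distribution function. As $\theta(1)\le1$, \eqref{h2} gives $h(s,x,1)\le h(s,1,1)\le0.3$ for $s\le T$, while $h(s,x,2)\le-0.2$.

Let $\phi(s)=0.12(1-e^{-2.5s})$, so that $\phi'+2.5\phi=0.3$ and $2\phi\le0.2$ on $[0,T]$. Then
\[
\phi(s-r){\bf 1}_{\{\beta_r=1\}}+\int_0^rh(s-u,X^x_u,\beta_u)du,\qquad r\in[0,s],
\]
is a supermartingale. By \eqref{sup} we get $W(s,x,2)=0$ for $s\le T$, that is, $b_D(\cdot,2)\equiv1$. The source of regime $1$ thus reduces to $h(s,x,1)$, which is nondecreasing in $s$. By \eqref{localsup} so is $W(s,x,1)$, and $b_D(\cdot,1)$ is nonincreasing. The phenomenon anticipated in \cite{lp,lp2} does occur, by Proposition~\ref{two}, but not in this example.
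\end{remark}

\footnotesize
\begin{thebibliography}{99}

\bibitem{asmussen}
S.~Asmussen.
\newblock {\em Applied Probability and Queues}.
\newblock Springer, second edition, 2003.

\bibitem{be}
J.~Buffington and R.J. Elliott.
\newblock American options with regime switching.
\newblock {\em Int. J. Theor. Appl. Finance}, 5(5):497--514, 2002.

\bibitem{carr}
P.~Carr.
\newblock Randomization and the American put.
\newblock {\em Rev. Financ. Stud.}, 11(3):597--626, 1998.

\bibitem{deangelis}
T.~De~Angelis.
\newblock Stopping spikes, continuation bays and other features of optimal stopping with finite-time horizon.
\newblock arXiv:2009.01276, 2020.

\bibitem{trap}
J.~du~Toit and G.~Peskir.
\newblock The trap of complacency in predicting the maximum.
\newblock {\em Ann. Probab.}, 35(1):340--365, 2007.

\bibitem{dp}
J.~du~Toit and G.~Peskir.
\newblock Selling a stock at the ultimate maximum.
\newblock {\em Ann. Appl. Probab.}, 19(3):983--1014, 2009.

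\bibitem{gz}
X.~Guo and Q.~Zhang.
\newblock Optimal selling rules in a regime switching model.
\newblock {\em IEEE Trans. Automat. Control}, 50(9):1450--1455, 2005.

\bibitem{hamilton}
J.D. Hamilton.
\newblock A new approach to the economic analysis of nonstationary time series and the business cycle.
\newblock {\em Econometrica}, 57:357--384, 1989.

\bibitem{hk}
D.~Hobson and M.~Klimmek.
\newblock Constructing time-homogeneous generalised diffusions consistent with optimal stopping values.
\newblock arXiv:1005.0160, 2010.

\bibitem{ks}
T.~Kruse and P.~Strack.
\newblock An inverse optimal stopping problem for diffusion processes.
\newblock arXiv:1406.0209, version of 2017.

\bibitem{lp}
Y.~Liu and N.~Privault.
\newblock Selling at the ultimate maximum in a regime-switching model.
\newblock arXiv:1508.06770, 2015.

\bibitem{lp2}
Y.~Liu and N.~Privault.
\newblock A recursive algorithm for selling at the ultimate maximum in regime-switching models.
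\newblock arXiv:1702.02232, 2017.

\bibitem{mpm}
A.~Mijatovi\'c, M.R. Pistorius, and D.~Mata.
\newblock Optimal time to sell a stock in the presence of gap, default and volatility risks.
\newblock arXiv:2612.16306, 2026.

\bibitem{nualart}
D.~Nualart.
\newblock {\em The Malliavin Calculus and Related Topics}.
\newblock Springer, second edition, 2006.

\bibitem{ps}
G.~Peskir and A.~Shiryaev.
\newblock {\em Optimal Stopping and Free-Boundary Problems}.
\newblock Birkh\"auser, 2006.

\bibitem{sxz}
A.N. Shiryaev, Z.~Xu, and X.Y. Zhou.
\newblock Thou shalt buy and hold.
\newblock {\em Quant. Finance}, 8(8):765--776, 2008.

\bibitem{yz}
G.~Yin and Q.~Zhang.
\newblock {\em Continuous-Time Markov Chains and Applications}.
\newblock Springer, second edition, 2013.

\end{thebibliography}
\end{document}
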